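# Elementary Recovery for Quantum Diffusion: Deriving the Information Budget from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A depolarizing step in a quantum diffusion model erases some Holevo information $\Delta_t$ from the data ensemble. Anonymous (2027) shows that one reverse channel, shared by all states of the ensemble, achieves expected log-fidelity error at most $\Delta_t$, and that $\Delta_t$ controls the optimal recovery error from both sides. That proof invokes the universal recovery theorem, which rests on complex interpolation and an integral over rotated Petz maps. We prove the same result, with the same constants, without that theorem. Every state commutes with its depolarized image, and this reduces the recovery budget to the scalar Jensen inequality and the fact that the trace norm dominates the trace. The argument also shows that the ordinary Petz map meets the budget, state by state.

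## 1 Introduction

Quantum diffusion models produce ensembles of states by learning to undo noise one step at a time (Zhang et al., 2024; Kwun et al., 2025). A reverse step is not told which member of the ensemble it has received, so a single channel must serve them all.

Anonymous (2027) relates the accuracy of such a channel to the information that the forward step removes about the ensemble label $X$:

$$\Delta_t=I(X{:}Q_{t-1})-I(X{:}Q_t).$$

The main result of that paper, its Theorems 2 and 3, says that $\Delta_t$ is an attainable error budget and a two-sided measure of recoverability. The hard part is attainability, which is imported from a theorem of Junge et al. (2018) about arbitrary channels. The forward process, however, is always depolarizing. Can its recovery budget be obtained by a direct calculation?

It can, because depolarization preserves eigenvectors. A data state $\rho$ need not commute with the average state $\sigma$, but each commutes with its own noisy image. The traces that bound the recovery fidelity therefore involve only two eigenbases, and each is an ordinary average of positive numbers. Jensen's inequality turns these averages into relative entropies.

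This paper makes three contributions.

- **An elementary proof of the recovery budget.** The proof, in Appendix A.1, applies one scalar inequality three times and combines the results. It uses no complex analysis, operator convexity, tensor powers, or prior entropy inequality.
- **A simpler recovery channel.** The ordinary Petz map, which here has two terms, replaces the integral over rotations.
- **The full two-sided theorem from fewer ingredients.** For the converse we write out the known Alicki–Fannes–Winter argument, and show that the original proof's second continuity estimate is redundant. The equal-information schedule follows as a corollary.

## 2 Related work

The information-calibrated framework and the statements reproved here are from Anonymous (2027); see also Qian et al. (2026). The underlying recovery theory goes back to Petz (1986) and Fawzi & Renner (2015). For general channels, Wilde (2015) uses the three-line theorem, and Sutter et al. (2016) use pinching on many copies. Both obtain maps that may depend on the state being recovered. Explicit maps depending only on the reference state and the channel come from Hirschman interpolation (Junge et al., 2018) or multivariate trace inequalities (Sutter et al., 2017). The most direct proof we know, by Yang (2026), differentiates the Poisson formula for a strip at its boundary. These proofs cover every channel. Ours treats the depolarizing channels of the diffusion theorem, for which finite sums suffice.

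Seshadreesan et al. (2015) conjectured that the ordinary Petz map always satisfies the fidelity bound. The classical case follows from concavity of the logarithm (Li & Winter, 2018). Bhattacharya (2023) disproved the conjecture with a qubit pinching channel. He also proved special cases, including a pure state pinched along itself, by log-convexity of a spectral sum. Those two positive results are the closest to ours in method. The weights in our spectral sums are those of Nussbaum & Szkoła (2009). The step that is new, to our knowledge, is to split the relative entropy lost under depolarization into two parts matching the two terms of the Petz map.

The continuity argument in the converse is due to Alicki & Fannes (2004) and Winter (2016), and was adapted to the Holevo quantity by Shirokov (2017). We include it for completeness and claim no novelty for it.

## 3 Depolarizing diffusion and Petz recovery

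States act on a Hilbert space of finite dimension $d\ge2$, and logarithms are natural. Put $\tau=\mathbb I/d$ and

$$\mathcal D_a(Y)=aY+(1-a)\operatorname{Tr}(Y)\,\tau .$$

Root fidelity, trace distance and relative entropy are

$$F_{\rm r}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad d_{\rm tr}(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma).$$

Fix $0\le a<1$, and let a prime denote the image of a state under $\mathcal D_a$. For any state $\sigma$, the state $\sigma'$ is invertible and commutes with $\sigma$. The Petz map of $\mathcal D_a$ at $\sigma$ is

$$\mathcal P_{\sigma,a}(Y)=a\,KYK+(1-a)\,\frac{\operatorname{Tr}[(\sigma')^{-1}Y]}{d}\,\sigma,\qquad K=\sigma^{1/2}(\sigma')^{-1/2}\succeq0. \tag{1}$$

Both terms are completely positive. The map preserves trace because $aK^2+(1-a)(\sigma')^{-1}/d=\mathbb I$.

**Theorem 1 (Petz recovery after depolarization).** *For $0\le a<1$ and states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,*

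$$-2\log F_{\rm r}\big(\rho,\mathcal P_{\sigma,a}(\rho')\big)\le D(\rho\|\sigma)-D(\rho'\|\sigma'). \tag{2}$$

Since the channel (1) does not involve $\rho$, this bound can be averaged over an ensemble. Let $\{p_x,\rho_x\}_{x=1}^m$ have all $p_x>0$ and average state $\bar\rho$. With $S$ the von Neumann entropy, its Holevo information is

$$\chi(\{p_x,\rho_x\})=S(\bar\rho)-\sum_xp_xS(\rho_x)=\sum_xp_xD(\rho_x\|\bar\rho). \tag{3}$$

This equals $I(X{:}Q)$ in the state $\sum_xp_x|x\rangle\langle x|\otimes\rho_x$. Write $\chi(\lambda)=\chi(\{p_x,\mathcal D_\lambda(\rho_x)\})$. For any grid $1=\lambda_0\ge\dots\ge\lambda_T\ge0$, set

$$\rho_{x,t}=\mathcal D_{\lambda_t}(\rho_x),\qquad\bar\rho_t=\sum_xp_x\rho_{x,t},\qquad\Delta_t=\chi(\lambda_{t-1})-\chi(\lambda_t).$$

The next two theorems carry the same numbers in Anonymous (2027).

**Theorem 2 (Recovery budget).** *Each step admits a CPTP map $\mathcal R_t$, determined by $\bar\rho_{t-1}$ and the forward step alone, with*

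$$-2\sum_xp_x\log F_{\rm r}\big(\rho_{x,t-1},\mathcal R_t(\rho_{x,t})\big)\le\Delta_t. \tag{4}$$

The two-sided statement compares $\Delta_t$ with the best error achievable by any shared channel,

$$\varepsilon_t^\star=\inf_{\mathcal R\ \mathrm{CPTP}}\sum_xp_x\,d_{\rm tr}\big(\rho_{x,t-1},\mathcal R(\rho_{x,t})\big).$$

Let $k=\min\{d,m\}$ and let $h_2$ be the binary entropy. For $r\in[0,1]$, put $\hat r=\min\{r,1-1/d\}$ and

$$g(r)=(1+r)\log(1+r)-r\log r,\qquad \mathfrak f_d(r)=h_2(\hat r)+\hat r\log(d-1),$$

$$\Omega_{d,m}(r)=\min\{2\mathfrak f_d(r),\ r\log k+g(r),\ \log k\}. \tag{5}$$

**Theorem 3 (Two-sided recoverability).** *At each step,*

$$\Delta_t\le\Omega_{d,m}(\varepsilon_t^\star),\qquad\varepsilon_t^\star\le\sqrt{1-e^{-\Delta_t}}. \tag{6}$$

*In particular, for fixed $d$ and $m$, the limits $\Delta_t\to0$ and $\varepsilon_t^\star\to0$ are equivalent.*

Recovery also explains why the information curve can be inverted: a step that lost no information could be undone exactly, although it shrinks trace distances. This gives Theorem 1 of Anonymous (2027).

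**Corollary 4 (Equal-information schedule).** *If the $\rho_x$ are not all equal, then $\chi(\lambda)$ is continuous and strictly increasing on $[0,1]$. Given $T\ge1$ and $0\le\lambda_T<1$, put $\Delta_{\rm tot}=\chi(1)-\chi(\lambda_T)$. Exactly one grid has equal decrements, namely*

$$\lambda_t=\chi^{-1}\big(\chi(1)-t\Delta_{\rm tot}/T\big).$$

*It is the only minimizer of $\max_t\Delta_t$, and of $\sum_t\varphi(\Delta_t)$ for each strictly convex $\varphi$.*

## 4 Discussion and conclusion

The recovery budget of depolarizing diffusion comes from scalar convexity, even for noncommuting ensembles. The channel that meets it mirrors the noise. The forward step either keeps the state or replaces it by $\tau$, and the reverse step either applies the filter $K$ or prepares the ensemble average.

The proof depends on the preservation of eigenvectors. It does not reprove universal recovery for arbitrary channels, where the analogue of (2) is false. The converse in Theorem 3 still uses the ordinary data-processing inequality, as the original proof does. The separation example and learning bounds of Anonymous (2027) are separate results and are not treated here.

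## AI use statement

This paper was written by a language model. The proofs have not been refereed or formally verified.

## Reproducibility statement

Appendix A contains all proofs. None relies on numerical computation.

## References

R. Alicki and M. Fannes. Continuity of quantum conditional information. *J. Phys. A*, 37:L55–L57, 2004.

Anonymous. Information-calibrated quantum diffusion: Linking forward information loss to reverse recoverability. Submission to ICLR, 2027.

K. M. R. Audenaert. A sharp continuity estimate for the von Neumann entropy. *J. Phys. A*, 40:8127–8136, 2007.

S. Bhattacharya. Approximate recoverability and the quantum data processing inequality. arXiv:2309.02074, 2023.

O. Fawzi and R. Renner. Quantum conditional mutual information and approximate Markov chains. *Commun. Math. Phys.*, 340:575–611, 2015.

C. A. Fuchs and J. van de Graaf. Cryptographic distinguishability measures for quantum-mechanical states. *IEEE Trans. Inf. Theory*, 45:1216–1227, 1999.

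M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Ann. Henri Poincaré*, 19:2955–2978, 2018.

G. Kwun, B. Zhang, and Q. Zhuang. Mixed-state quantum denoising diffusion probabilistic model. *Phys. Rev. A*, 111:032610, 2025.

K. Li and A. Winter. Squashed entanglement, k-extendibility, quantum Markov chains, and recovery maps. *Found. Phys.*, 48:910–924, 2018.

G. Lindblad. Completely positive maps and entropy inequalities. *Commun. Math. Phys.*, 40:147–151, 1975.

M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.*, 37:1040–1057, 2009.

D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Commun. Math. Phys.*, 105:123–131, 1986.

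Q. Qian, J. Jin, S. Wang, and Y. Qian. Information-calibrated quantum diffusion: Aligning forward noise with reverse recoverability. arXiv:2608.14083, 2026.

K. P. Seshadreesan, M. Berta, and M. M. Wilde. Rényi squashed entanglement, discord, and relative entropy differences. *J. Phys. A*, 48:395303, 2015.

M. E. Shirokov. Tight uniform continuity bounds for the quantum conditional mutual information, for the Holevo quantity, and for capacities of quantum channels. *J. Math. Phys.*, 58:102202, 2017.

D. Sutter, M. Tomamichel, and A. W. Harrow. Strengthened monotonicity of relative entropy via pinched Petz recovery map. *IEEE Trans. Inf. Theory*, 62:2907–2913, 2016.

D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.*, 352:37–58, 2017.

M. M. Wilde. Recoverability in quantum information theory. *Proc. R. Soc. A*, 471:20150338, 2015.

A. Winter. Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints. *Commun. Math. Phys.*, 347:291–313, 2016.

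T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.

B. Zhang, P. Xu, X. Chen, and Q. Zhuang. Generative quantum machine learning via denoising diffusion probabilistic models. *Phys. Rev. Lett.*, 132:100602, 2024.

## A Proofs of main results

### A.1 Proof of the Petz recovery theorem

**Lemma 5 (Jensen's inequality in two eigenbases).** *Let $\omega$ be a state and let $A,B$ be positive definite. If $A$ commutes with $\omega$, then*

$$\operatorname{Tr}(\omega AB)\ge\exp\operatorname{Tr}\big[\omega(\log A+\log B)\big].$$

*Proof.* Choose orthonormal bases with $\omega u_i=w_iu_i$, $Au_i=A_iu_i$ and $Bv_j=B_jv_j$. The numbers $w_i|\langle u_i,v_j\rangle|^2$ form a probability distribution on pairs $(i,j)$. Under it, the claim reads $\mathbb E[A_iB_j]\ge\exp\mathbb E[\log(A_iB_j)]$, which is Jensen's inequality. □

*Proof of Theorem 1.* Assume first that $\rho$ and $\sigma$ are invertible. Put $L=\log\rho-\log\sigma$ and $L'=\log\rho'-\log\sigma'$. Since $\rho'=a\rho+(1-a)\tau$,

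$$D(\rho\|\sigma)-D(\rho'\|\sigma')=a\underbrace{\operatorname{Tr}\rho(L-L')}_{\delta_0}+(1-a)\underbrace{(\operatorname{Tr}\rho L-\operatorname{Tr}\tau L')}_{\delta_1}. \tag{7}$$

The recovered state has a matching decomposition. With $c=\operatorname{Tr}[\rho'(\sigma')^{-1}]/d$, define the block matrices

$$M=\begin{pmatrix}\sqrt a\,K\sqrt{\rho'}&\ \sqrt{(1-a)c}\,\sqrt\sigma\end{pmatrix},\qquad V=\begin{pmatrix}\sqrt a\,\mathbb I\\ \sqrt{1-a}\,\mathbb I\end{pmatrix}.$$

Then $MM^\dagger=\mathcal P_{\sigma,a}(\rho')$ and $V^\dagger V=\mathbb I$. The fidelity equals $\operatorname{Tr}(\sqrt\rho MM^\dagger\sqrt\rho)^{1/2}=\|\sqrt\rho M\|_1$, so

$$F_{\rm r}\big(\rho,\mathcal P_{\sigma,a}(\rho')\big)\ge\big|\operatorname{Tr}(\sqrt\rho MV)\big|=\Big|a\operatorname{Tr}\big(\sqrt\rho K\sqrt{\rho'}\big)+(1-a)\sqrt c\,\operatorname{Tr}\big(\sqrt\rho\sqrt\sigma\big)\Big|. \tag{8}$$

Now apply Lemma 5 three times:

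$$\begin{aligned}
\operatorname{Tr}\big(\sqrt\rho K\sqrt{\rho'}\big)&\ge e^{-\delta_0/2}, &&\text{with }(\omega,A,B)=\big(\rho,\ \rho^{-1/2}(\rho')^{1/2},\ K\big),\\
\operatorname{Tr}\big(\sqrt\rho\sqrt\sigma\big)&\ge e^{-\operatorname{Tr}(\rho L)/2}, &&\text{with }(\omega,A,B)=\big(\rho,\ \rho^{-1/2},\ \sigma^{1/2}\big),\\
c&\ge e^{\operatorname{Tr}(\tau L')}, &&\text{with }(\omega,A,B)=\big(\tau,\ \rho',\ (\sigma')^{-1}\big).
\end{aligned}$$

The first line uses $[\rho,\rho']=[\sigma,\sigma']=0$. These relations make $A$ and $B$ positive definite, and give $\omega A=A\omega=\sqrt{\rho'}\sqrt\rho$ and $\log A+\log B=(L'-L)/2$. Substituting into (8) and using convexity of the exponential,

$$F_{\rm r}\big(\rho,\mathcal P_{\sigma,a}(\rho')\big)\ge ae^{-\delta_0/2}+(1-a)e^{-\delta_1/2}\ge e^{-(a\delta_0+(1-a)\delta_1)/2}.$$

By (7), this is (2).

For singular states, apply (2) to $\rho_s=(1-s)\rho+s\tau$ and $\sigma_s=(1-s)\sigma+s\tau$, and let $s\downarrow0$. All primed states dominate $(1-a)\tau$, so the map (1), the fidelity and the output relative entropy converge to their values at $s=0$. So does $S(\rho_s)$. Finally, expand $\operatorname{Tr}\rho_s\log\sigma_s$ in an eigenbasis of $\sigma$. A basis vector in $\ker\sigma\subseteq\ker\rho$ contributes $(s/d)\log(s/d)\to0$, and the other terms are continuous. Hence $D(\rho_s\|\sigma_s)\to D(\rho\|\sigma)$. □

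### A.2 Proof of the recovery budget

If $\lambda_t=\lambda_{t-1}$, take the identity channel. Otherwise put

$$a=\lambda_t/\lambda_{t-1},\qquad\sigma=\bar\rho_{t-1},\qquad\mathcal R_t=\mathcal P_{\sigma,a}.$$

Then $\mathcal D_a$ sends $\rho_{x,t-1}$ to $\rho_{x,t}$ and $\sigma$ to $\bar\rho_t$. Since $p_x\rho_{x,t-1}\preceq\sigma$, Theorem 1 applies to each $\rho_{x,t-1}$. Average (2) with weights $p_x$. By (3), the right side becomes $\Delta_t$, which proves Theorem 2. □

### A.3 Proof of two-sided recoverability

From here on we use three textbook facts (see Nielsen & Chuang, 2000). None was needed above.

- **(F1)** An ensemble with prior $p$ in dimension $n$ has $0\le\chi\le\min\{H(p),\log n\}$, where $H$ is Shannon entropy.
- **(F2)** A CPTP map increases neither trace distance nor the Holevo information of an ensemble (for the latter, Lindblad, 1975).
- **(F3)** Any two states satisfy $d_{\rm tr}^2+F_{\rm r}^2\le1$ (Fuchs & van de Graaf, 1999).

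#### A.3.1 The upper bound on the recovery error

Let $F_x$ be the fidelities in (4). By (F3), two applications of Jensen's inequality, and Theorem 2,

$$(\varepsilon_t^\star)^2\le1-\sum_xp_xF_x^2\le1-\exp\Big(2\sum_xp_x\log F_x\Big)\le1-e^{-\Delta_t}.$$

#### A.3.2 The converse

This is the Alicki–Fannes–Winter argument in Shirokov's form. Fix a channel $\mathcal R$ and write

$$\xi_x=\rho_{x,t-1},\qquad\eta_x=\mathcal R(\rho_{x,t}),\qquad e_x=d_{\rm tr}(\xi_x,\eta_x),\qquad\varepsilon=\sum_xp_xe_x.$$

We claim that

$$\Delta_t\le\chi(\{p_x,\xi_x\})-\chi(\{p_x,\eta_x\})\le\varepsilon\log k+g(\varepsilon). \tag{9}$$

The first inequality is (F2). The second is trivial if $\varepsilon=0$, so assume $\varepsilon>0$ and put $q_x=p_xe_x/\varepsilon$.

Splitting $\xi_x-\eta_x$ into positive and negative parts gives states $\alpha_x,\beta_x$ with $\xi_x+e_x\beta_x=\eta_x+e_x\alpha_x$. They are arbitrary when $e_x=0$. Introduce a classical bit $J$ and the state

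$$\Gamma^{XJQ}=\frac1{1+\varepsilon}\sum_xp_x|x\rangle\langle x|\otimes\big(|0\rangle\langle0|\otimes\xi_x+e_x|1\rangle\langle1|\otimes\beta_x\big).$$

Define $\widetilde\Gamma$ in the same way with $(\eta_x,\alpha_x)$ in place of $(\xi_x,\beta_x)$. The chain rule gives

$$I(X{:}Q|J)=\big[I(X{:}Q)-I(X{:}J)\big]+\big[I(J{:}XQ)-I(J{:}Q)\big].$$

The first bracket is the same for $\Gamma$ and $\widetilde\Gamma$, because their $XQ$ and $XJ$ marginals agree. For either state, the second bracket lies in $[0,H(J)]$ by (F1) and (F2). The two values of $I(X{:}Q|J)$ therefore differ by at most $H(J)=g(\varepsilon)/(1+\varepsilon)$. Multiplying by $1+\varepsilon$ gives

$$\chi(\{p_x,\xi_x\})+\varepsilon\chi(\{q_x,\beta_x\})\le\chi(\{p_x,\eta_x\})+\varepsilon\chi(\{q_x,\alpha_x\})+g(\varepsilon).$$

By (F1), both Holevo quantities with prior $q$ lie in $[0,\log k]$. This proves (9).

Let $\varepsilon\to\varepsilon_t^\star$ along a minimizing sequence of channels. Since (F1) also gives $\Delta_t\le\log k$,

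$$\Delta_t\le\min\{\varepsilon_t^\star\log k+g(\varepsilon_t^\star),\ \log k\}. \tag{10}$$

#### A.3.3 The remaining term of the modulus is redundant

Anonymous (2027) obtains the term $2\mathfrak f_d$ in (5) separately, from the inequality of Audenaert (2007). That term never lowers the minimum.

For $r\ge\frac12$, monotonicity of $\mathfrak f_d$ gives $2\mathfrak f_d(r)\ge\log(4(d-1))\ge\log k$.

On $[0,\frac12]$, the function $\phi(r)=2\mathfrak f_d(r)-r\log d-g(r)$ is continuous and satisfies

$$\phi(0)=0,\qquad\phi(\tfrac12)=\tfrac12\log\frac{64(d-1)^2}{27d}>0,\qquad\phi''(r)=\frac1{r(1+r)}-\frac2{r(1-r)}<0\quad(r>0).$$

By concavity $\phi\ge0$ there, so $2\mathfrak f_d(r)\ge r\log k+g(r)$.

The right side of (10) is thus exactly $\Omega_{d,m}(\varepsilon_t^\star)$, which completes (6). The equivalence of limits follows because $\Omega_{d,m}(r)\to0$ as $r\to0$. This proves Theorem 3. □

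### A.4 Proof of the schedule corollary

Continuity of $\chi$ follows from continuity of entropy. For $0\le\mu<\lambda\le1$, Theorem 2 applied to the step from $\lambda$ to $\mu$ gives $\chi(\lambda)\ge\chi(\mu)$. If equality held, every fidelity in (4) would equal one. By (F3), a single channel would then send each $\mathcal D_\mu(\rho_x)$ to $\mathcal D_\lambda(\rho_x)$. For $\rho_x\ne\rho_y$, (F2) would give

$$\lambda\,d_{\rm tr}(\rho_x,\rho_y)\le\mu\,d_{\rm tr}(\rho_x,\rho_y),$$

which is false. So $\chi$ is strictly increasing, and the grid with equal decrements exists and is unique.

The last step is as in Anonymous (2027). On every grid the decrements sum to $\Delta_{\rm tot}$. Hence $\max_t\Delta_t\ge\Delta_{\rm tot}/T$, and Jensen's inequality gives $\sum_t\varphi(\Delta_t)\ge T\varphi(\Delta_{\rm tot}/T)$. In both cases equality holds exactly when all decrements are equal. □
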